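# When centers come in pairs: The threshold 1/3 for the *p*-next center problem on dense planar instances

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *p*-next center problem with failure probability $q$, a user pays the distance to her closest center plus $q$ times the distance from that center to its closest other center. Experiments have suggested that the centers gather in pairs as $q$ grows. This paper finds the exact probability at which this happens, for Euclidean instances whose sites densely fill a planar convex region, in the limit $p\to\infty$.

For $q\ge 1/3$, almost all centers of any asymptotically optimal solution form nearly coincident pairs. For $q<1/3$, no asymptotically optimal solution has this form. We also obtain the asymptotic optimal value and the distance within the pairs for every $q\ge(\sqrt{17}-3)/4\approx0.281$, which shows that the pairs open continuously below the threshold. The proof rests on a sharp area inequality for Delaunay triangulations.

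**Keywords:** Discrete location, *p*-next center, Co-location, Covering.

## 1 Introduction: How unreliable must centers be to pair up?

The *p*-next center problem (pNCP) was introduced by Albareda-Sambola, Hinojosa, Marín and Puerto [1]. A user travels to her closest center, the *reference center*. If it has failed, she continues to the center closest to it, the *backup center*. Section 6.2 of [1] weights the second leg by a failure probability $q$, so that $q=0$ gives the *p*-center problem and $q=1$ gives pNCP. Using an instance with 20 sites and 4 centers, its authors report a tendency of the centers to form pairs when $q$ increases.

We ask whether pairing ever becomes complete before $q=1$ and, if so, at which probability. For many centers in a densely populated convex region, the answer is $q=1/3$. Above this value it is asymptotically optimal to solve the $(p/2)$-center problem and build every center twice. Below it, this policy loses a constant factor.

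Later work on pNCP has been mainly computational; see [9, 11, 12, 13]. Inequalities between its optimal value and those of related problems are given in [9]. The co-location of unreliable facilities was studied by Berman, Krass and Menezes, for median objectives on networks [3, 4] and for median and center objectives on a line [5]. These papers are the closest to ours in spirit, but they do not address planar pNCP.

On the geometric side, the case $q=0$ is Kershner's theorem [10]: the hexagonal lattice gives the thinnest covering by equal discs. Zemel [14] developed the corresponding asymptotics for location problems. Coverings whose centers must stay close to each other appear in [2], where the centers must form a connected network, and in [6], where every disc must contain two other centers. In those problems the radius is fixed. In ours each center has its own radius, which shrinks with the distance to its backup. We know of no earlier determination of the planar pairing threshold.

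Our starting point is the classical argument that bounds a covering by counting triangles of bounded circumradius (see [8] for this theory). We also use the standard structure of nearest neighbor graphs [7]. The additional work consists in measuring exactly what is gained by opening a pair, and in showing that groups of three or more centers do worse.

Section 2 states the results, and Section 3 collects inequalities for one triangle. A first area bound is obtained in Section 4 and made sharp in Section 5. Section 6 applies it to the location problem, and Section 7 lists what remains open.

## 2 Problem definition, notation and main results

Let $A$ be a finite set of sites in the plane, which are both users and candidate locations. We write $|ij|$ for Euclidean distance. For $Q\subset A$ with $|Q|=p\ge2$, the *backup distance* of $j\in Q$ is $b_j=\min_{k\in Q\setminus\{j\}}|jk|$. As in [1], the cost of $Q$ is

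$$z_q(Q)=\max_{i\in A}\ \min\{\,|ij|+q\,b_j:\ j\text{ is a closest center to }i\,\}.$$

Put $H=3\sqrt3/4$ and $q_0=(\sqrt{17}-3)/4$. For $q_0\le q\le 1/3$ define

$$\mu(q)=\frac1{4q\sqrt{1-2q}},\qquad \beta(q)=\frac{1-3q}{2q(1-2q)}.$$

Thus $\mu(1/3)=H$ and $\beta(1/3)=0$, whereas $\mu(q)>H$ for $q_0\le q<1/3$. For $q>1/3$ set $\mu(q)=H$ and $\beta(q)=0$.

**Example 2.1** Let $q_0\le q\le1/3$ and $\omega=(1-2q)^{-1/2}$. Take the lattice generated by $(\omega,0)$ and $(\omega/2,1/(2q))$. Replace each of its points $x$ by the two centers $x\pm(0,\beta/2)$.

These centers are the vertices of a tiling by $\omega\times\beta$ rectangles and by isosceles triangles with base $\omega$ and height $\omega^2/2$. The triangles have circumradius $(\omega^2+1)/4=1-q\beta$. The circumradius of the rectangles is no larger exactly when $\beta\le q/(1-2q)$, that is, when $q\ge q_0$.

Hence every point of the plane has a center within $1-q\beta$, and every center has a backup within $\beta$. The area per center is $\omega/(4q)=\mu(q)$. At $q=1/3$ the rectangles collapse, leaving a doubled hexagonal lattice.

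A sequence of solutions, one for each $p$, is *asymptotically optimal* if its cost is $1+o(1)$ times the optimum. It is *doubled* if all but $o(p)$ centers have another center within distance $o(p^{-1/2})$.

**Theorem 2.1** *Let $\Omega\subset\mathbb R^2$ be compact and convex, with area $|\Omega|>0$. For each $p$, let $A_p\subset\Omega$ be a finite set of sites such that every point of $\Omega$ is within $\delta_p=o(p^{-1/2})$ of a site. Fix $q\in[0,1]$, and let $z_p^*$ be the optimal cost with $p$ centers. As $p\to\infty$:*

1. *If $q\ge q_0$, then $z_p^*=(1+o(1))\sqrt{|\Omega|/(\mu(q)\,p)}$.*
2. *If $q\ge q_0$, then in any asymptotically optimal sequence all but $o(p)$ centers form disjoint pairs of mutually closest centers, at distance $(\beta(q)+o(1))z_p^*$.*
3. *If $q\ge1/3$, every asymptotically optimal sequence is doubled. If $q<1/3$, none is.*

Three remarks put the theorem in context.

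- The hypothesis holds for a square grid with $n$ sites in $\Omega$ whenever $n/p\to\infty$.
- For $q=1$ the lower bound is easy. Two-color the forest formed by the backup links. The smaller color class contains the reference or the backup center of every user, and Kershner's theorem applies. This argument is not sharp for any $q<1$.
- Comparing only the simple and the doubled hexagonal lattices would predict the wrong threshold, $(\sqrt2-1)/\sqrt3\approx0.239$.

The core of the proof is the following inequality, which has no error term. We write $r_T$ for the circumradius of a triangle $T$, and $|T|$ for its area.

**Theorem 2.2** *Let $q_0\le q\le1/3$, and let $\mathcal T$ be a Delaunay triangulation of a finite non-collinear set $Q$. Assume that the boundary edges of $\mathcal T$ have length at most 1, and that*

$$r_T+q\,b_j\le1\quad\text{for every }T\in\mathcal T\text{ and every vertex }j\text{ of }T.\tag{1}$$

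*Then $\Delta:=\mu(q)|Q|-\operatorname{area}(\operatorname{conv}Q)\ge0$.*

*Moreover, for each $\varepsilon>0$ there is $\gamma=\gamma(q,\varepsilon)>0$ such that all but at most $\Delta/\gamma$ centers form disjoint pairs of mutually closest centers whose distance is within $\varepsilon$ of $\beta(q)$.*

## 3 Inequalities for a single triangle

Let $h(\theta)=\sin\theta(1+\cos\theta)$. This is the largest area of a triangle with circumradius 1 and an angle $\theta$. Its maximum is $h(60^\circ)=H$. For $\ell=2\rho\sin\theta$ with $0\le\theta\le90^\circ$, define

$$t(\ell,\rho)=\rho^2h(\min\{\theta,60^\circ\}),\qquad D(\ell,\rho)=\rho^2\big(H-h(\max\{\theta,60^\circ\})\big).$$

The function $t$ bounds the area of a triangle with a short edge. The function $D\ge 0$ measures the area lost by having a long edge, and it vanishes for $\ell\le\sqrt3\rho$.

**Lemma 3.1** *For $0\le\ell\le2\rho$:*

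*(a) $t$ is nondecreasing in $\ell$, $D$ is nonincreasing in $\rho$, and $\ell\le\partial t/\partial\rho\le\min\{3\ell/2,\,2H\rho\}$.*

*(b) $t\le H\rho^2$, $\ t\le\rho\ell-\ell^3/(16\rho)$, and $2t\le\rho(\rho+\ell)$.*

*(c) A triangle with an edge of length $\ell$ and circumradius at most $\rho$ has area at most $t(\ell,\rho)$.*

**Proof:** We have $\rho^2h(\theta)=\frac\ell2\big(\rho+\sqrt{\rho^2-\ell^2/4}\big)$. Its derivative in $\rho$ is
$$\tfrac\ell2(1+\sec\theta)=\rho(\sin\theta+\tan\theta).$$
This is at most $2H\rho$ for $\theta\le60^\circ$, and at least $2H\rho$ otherwise. Also, $\ell\le2H\rho\le3\ell/2$ when $\theta\ge60^\circ$. Since $h$ increases on $[0,60^\circ]$, (a) follows, and (c) is a consequence.

In (b) it suffices to take $\theta\le60^\circ$, since for larger $\ell$ the function $t$ is constant and the bounds do not decrease. There we use $h\le H$, $\sqrt{1-x}\le1-x/2$ and $\sin2\theta\le1$, respectively. Q.E.D.

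**Lemma 3.2** *Let a triangle of circumradius 1 and area $K$ have angles $\theta_1,\theta_2$. Suppose that both are at least $60^\circ$, or that both are at most $60^\circ$ and $\theta_1+\theta_2\ge90^\circ$. Then $K+H\le h(\theta_1)+h(\theta_2)$.*

**Proof:** Put $\phi=\theta_1+\theta_2-120^\circ\in[-30^\circ,60^\circ)$. Since $K=\frac12\sum_{i=1}^3\sin2\theta_i$,
$$h(\theta_1)+h(\theta_2)-K=\sin\theta_1+\sin\theta_2-\tfrac12\sin(60^\circ+2\phi).$$
Applying the concavity of the sine twice,
$$\sin\theta_1+\sin\theta_2\ge\sin60^\circ+\sin(60^\circ+\phi)\ge\tfrac32\sin60^\circ+\tfrac12\sin(60^\circ+2\phi).$$
Finally, $\frac32\sin60^\circ=H$. Q.E.D.

**Lemma 3.3** *A triangle $T$ with edge lengths $\ell_1,\ell_2,\ell_3$ satisfies $|T|+\sum_iD(\ell_i,r_T)\le Hr_T^2$.*

**Proof:** Scale to $r_T=1$. If $D(\ell_i,1)>0$, the opposite angle $\theta_i$ lies in $(60^\circ,120^\circ)$, and $D(\ell_i,1)\le H-h(\theta_i)$. There are at most two such edges. If there are none, use $|T|\le H$. If there is one, use $|T|\le h(\theta_i)$. If there are two, use Lemma 3.2. Q.E.D.

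**Lemma 3.4** *A triangle with edge lengths $u,v,c$, area $K$ and circumradius $r\le\rho$ satisfies*
$$K+t(c,\rho)\le t(u,\rho)+t(v,\rho).$$

**Proof:** Scale to $\rho=1$ and omit this argument. Since $K\le\min\{t(u),t(v)\}$, we may assume that $t(c)>\max\{t(u),t(v)\}$. Then $u,v<\min\{c,\sqrt3\}$.

Let $C$ be the angle opposite $c$. If $C<90^\circ$, increase it with $u,v$ fixed until $C=90^\circ$ or $r=1$. The left-hand side does not decrease. If we stop at $r=1$, Lemma 3.2 gives the result. So we may assume that $C\ge90^\circ$.

Define $L(2\sin\theta)=\theta+\frac12\sin2\theta$ for $0\le\theta\le\pi/2$, so that $L'(\ell)=\sqrt{1-\ell^2/4}$. With $u,v$ fixed, $dK/dc=r\cos C=-\sqrt{r^2-c^2/4}$. Hence $K+L(c)$ does not decrease if we open $C$ further until $r=1$. At that point $K=\frac12\sum\sin2\theta_i$ gives $K+L(c)=L(u)+L(v)$. Therefore our triangle satisfies $K+L(c)\le L(u)+L(v)$.

It remains to prove $\psi(c)\ge\psi(u)+\psi(v)$ for $\psi=L-t$. On $[0,\sqrt3]$ we have $\psi(\ell)=\arcsin(\ell/2)-\ell/2$, so $\psi(\ell)/\ell^2$ increases. On $[\sqrt3,2]$ the function $\psi(\ell)-\ell^2\psi(\sqrt3)/3$ is concave and vanishes at $\sqrt3$. It is positive at 2, because $\psi(2)>0.27$ and $\psi(\sqrt3)<0.19$.

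Thus $\psi(c)/c^2$ is at least both $\psi(u)/u^2$ and $\psi(v)/v^2$. Since $c^2\ge u^2+v^2$, the claim follows. Q.E.D.

## 4 An area bound using clusters of centers

Throughout Sections 4 and 5 we assume the hypotheses of Theorem 2.2. Put $\rho_j=1-qb_j$. By (1), $r_T\le\rho_j$ for each vertex $j$ of $T$. In particular $b_j\le2\rho_j$, and so $\rho_j\ge3/5$.

### 4.1 Clusters and holes

Order the pairs of centers by distance, breaking ties in a fixed way, and link each center to the backup selected by this order. The components of the resulting graph are trees, which we call *clusters*. Each cluster $X$ has exactly one edge whose ends are backups of each other, its *root edge*. The other $|X|-2$ centers are called *extra*.

The closed disc having a tree edge as diameter contains no other center. Hence tree edges belong to $\mathcal T$. Moreover,

$$\text{a triangle with two tree edges has no center in its interior,}\tag{2}$$

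since an interior point sees one of these two edges at an obtuse angle.

The value $\rho_j$ does not decrease when we pass to a backup. Consequently, along any tree path the smallest $\rho_j$ is attained at an end.

Let $G_X$ be the connected plane graph that $\mathcal T$ induces on $X$. For an edge $e=jk$ of $G_X$, put $\rho_e=\min\{\rho_j,\rho_k\}$ and $t_e=t(|e|,\rho_e)$. For the root edge we denote $|e|,\rho_e,t_e$ by $b_X,\rho_X,t_X$. Thus $\rho_X=\max_{j\in X}\rho_j$. Each edge has two *sides*, each bordering a face of $G_X$, and a side inherits the notation of its edge.

A bounded face of $G_X$ is either a triangle of $\mathcal T$ or a *hole*, that is, a face containing other clusters. The triangles of $\mathcal T$ are of three kinds:

- *mixed* triangles, whose vertices lie in three different clusters;
- triangles that are faces of some $G_X$;
- triangles with exactly two vertices in one cluster $X$, each of which *rests* on a side of a hole or of the outer face of $G_X$.

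### 4.2 Mixed triangles

Any two holes are nested or disjoint. We say that a cluster or a triangle *belongs* to the smallest hole containing it, if there is one. For a hole $f$, let $\sigma_f$ be the largest $\rho_Y$ among the clusters $Y$ belonging to $f$.

If a triangle belongs to a hole $f$ of $G_X$, each of its vertices lies in $X$ or in a cluster belonging to $f$. This applies in particular to the triangles resting on the sides of $f$, which therefore have circumradius at most $\sigma_f$.

**Proposition 4.1** $\displaystyle\sum_{T\text{ mixed}}r_T^2+2\sum_{f\text{ hole}}\sigma_f^2\le2\sum_X\rho_X^2.$

**Proof:** Consider $m\ge1$ mixed triangles meeting $k$ clusters in total. Their incidence graph is simple and bipartite, and contracting the trees shows that it is planar. Hence $3m\le2(m+k)-4$, that is, $m\le2k-4$.

Fix $\lambda>0$. Count only mixed triangles with $r_T>\lambda$, clusters with $\rho_X>\lambda$, and holes with $\sigma_f>\lambda$. A counted triangle meets only counted clusters.

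If $k\ge1$ counted clusters belong to a hole, at most $2(k+1)-4=2k-2$ counted triangles belong to it. If no counted cluster belongs to it, then no counted triangle does, and the hole is not counted. Outside all holes there are at most twice as many counted triangles as counted clusters. Altogether,
$$\#\{T\text{ mixed}:r_T>\lambda\}+2\,\#\{f:\sigma_f>\lambda\}\le2\,\#\{X:\rho_X>\lambda\}.$$
Multiply by $2\lambda$ and integrate. Q.E.D.

### 4.3 The remaining triangles

Fix a cluster $X$, and call the non-tree edges of $G_X$ *chords*. By planar duality they form a spanning tree on the faces, which we root at the outer face. The *lid* of a bounded face $f$ is the chord separating it from its parent. The lid, together with the tree path between its ends, encloses exactly $f$ and its descendants. Let $S(f)$ be the set of sides of $f$ other than its lid.

We shall pass area bounds from the tree edges out through the lids. The radii vary within a cluster, so some additional bookkeeping is needed.

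Given $\lambda>0$, call a vertex or edge of $G_X$ *high* if its $\rho$-value exceeds $\lambda$, and *low* otherwise. Define recursively

$$P_\lambda(f)=\sum_{s\in S(f)}g_\lambda(s),\qquad 
g_\lambda(e)=\begin{cases}|e|&\text{if $e$ is high},\\ 0&\text{if $e$ is a low tree edge},\\ P_\lambda(f')&\text{if $e$ is low and is the lid of }f'.\end{cases}$$

**Lemma 4.1** *Let $f$ have a high lid $xx'$, and let $xx'y$ be the triangle of $\mathcal T$ on this lid inside $f$. If $y$ is low or $y\notin X$, then $P_\lambda(f)\ge|xy|+|yx'|$. If in addition $b_y>3\rho_y/4$, then $P_\lambda(f)\ge3b_y$.*

**Proof:** Start with the walk from $x$ to $x'$ along $S(f)$. Together with the lid, it winds once around $f$. Repeatedly replace each low chord by the remaining boundary of the face of which it is the lid. This does not change the winding number around $f$.

The high vertices span a subtree. So each maximal run of low tree edges is now a closed walk in the tree, and can be deleted. We obtain a walk of high edges, with length $P_\lambda(f)$. It avoids $y$ and turns around $y$ through the angle $360^\circ-\angle xyx'$.

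This angle exceeds $180^\circ$, so the walk meets the ray from $y$ opposite to $x$, say at $w$. Therefore
$$P_\lambda(f)\ge|xw|+|wx'|=|xy|+|yw|+|wx'|\ge|xy|+|yx'|.$$

Now let $b_y>3\rho_y/4$. In each triangle of $\mathcal T$ at $y$, the other two angles have sine greater than $3/8$, so they exceed $22^\circ$. All angles at $y$ are thus below $136^\circ$. Those other than $\angle xyx'$, say $\phi_i$, sum to more than $224^\circ$.

The walk meets, in order, the rays from $y$ through its neighbors in $\mathcal T$. It does so at distance at least $b_y$ from $y$, since edges of $\mathcal T$ do not cross. By concavity of the sine,
$$P_\lambda(f)\ge\sum_i2b_y\sin(\phi_i/2)\ge2b_y\,\tfrac{224}{136}\sin68^\circ>3b_y.$$
Q.E.D.

For a bounded face $f$, let $K_f$ be its area if it is a triangle of $\mathcal T$. If it is a hole, let $K_f$ be the total area of the triangles resting on its sides.

**Proposition 4.2** *For each cluster $X$,*
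$$\sum_{f\text{ bounded}}K_f+\sum_{s\text{ on the outer face}}t_s\ \le\ 2t_X+\sum_{j\in X\text{ extra}}\rho_j(\rho_j+b_j)+2H\sum_{f\text{ hole of }G_X}\sigma_f^2 .$$

**Proof:** Give each edge the weight
$$W(e)=t_e+\int_{\rho_e}^\infty\min\{g_\lambda(e),2H\lambda\}\,d\lambda .$$
Then $W(e)\ge t_e$, with equality for tree edges.

Consider a bounded face $f$ with lid $e=xx'$, and the triangle $xx'y$ of $\mathcal T$ inside it. Write $c=|e|$, $\rho=\rho_e$ and $\xi^+=\max\{\xi,0\}$. We claim that

$$K_f+W(e)\le\sum_{s\in S(f)}W(s)+
\begin{cases}0&\text{if }f\in\mathcal T,\ \rho_y\ge\rho,\\ \rho_y(\rho_y-b_y)^+&\text{if }f\in\mathcal T,\ \rho_y<\rho,\\ 2H\sigma_f^2&\text{if $f$ is a hole.}\end{cases}\tag{3}$$

Put $\sigma=\min\{\rho,\rho_y\}$ if $f\in\mathcal T$, and $\sigma=\sigma_f$ otherwise. All sides of $f$ have length at most $2\sigma$. Let
$$I(\tau)=\int_\tau^\infty\min\{P_\lambda(f),2H\lambda\}\,d\lambda,$$
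so that $W(e)=t(c,\rho)+I(\rho)$. The lower bound on $\partial t/\partial\rho$ in Lemma 3.1(a), and the subadditivity of $\min\{\cdot,2H\lambda\}$, give

$$\sum_{s\in S(f)}W(s)\ge\sum_{s\in S(f)}t(|s|,\min\{\sigma,\rho_s\})+I(\sigma).\tag{4}$$

If $\sigma\le\rho$, the upper bound on $\partial t/\partial\rho$ gives

$$W(e)\le t(c,\sigma)+I(\sigma)+E,\qquad E:=\int_\sigma^\rho\big(\tfrac32c-P_\lambda(f)\big)^+d\lambda.\tag{5}$$

*Case 1: $f\in\mathcal T$.* By Lemma 3.4, (4) and (5), it suffices to bound $E$. If $\rho_y\ge\rho$, then $E=0$. Otherwise $\sigma=\rho_y$ and $\rho-\sigma\le qb_y\le b_y/3$, and Lemma 4.1 applies for $\sigma<\lambda<\rho$.

- If $b_y\le3\sigma/4$, then $P_\lambda(f)\ge c$ gives $E\le b_y\sigma/3\le\sigma(\sigma-b_y)$.
- If $b_y>3\sigma/4$, then $P_\lambda(f)\ge3b_y$ gives $E\le b_y(\sigma-b_y)^+\le\sigma(\sigma-b_y)^+$.

*Case 2: $f$ is a hole.* The sum on the right of (4) bounds the area of the triangles resting on $S(f)$. Writing $K$ for the area of $xx'y$, we must show that
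$$K+W(e)\le2H\sigma^2+I(\sigma).$$
If $\sigma\ge\rho$, this follows from $K\le H\sigma^2$ and $W(e)\le H\rho^2+\int_\rho^\sigma2H\lambda\,d\lambda+I(\sigma)$.

If $\sigma<\rho$, by (5) it suffices to prove $K+E\le H\sigma^2$. Write $|xy|+|yx'|=\kappa c$. If $\kappa\ge3/2$, then $E=0$ by Lemma 4.1. Otherwise we use Lemma 4.1 together with $c\le2\sigma$, the bound $K\le\frac{c^2}4\sqrt{\kappa^2-1}$, and $\rho-\sigma\le1-\sigma\le2\sigma/3$. They give
$$K+E\le\sigma^2\Big(\sqrt{\kappa^2-1}+\tfrac43\big(\tfrac32-\kappa\big)\Big)\le\tfrac{\sqrt5}2\sigma^2<H\sigma^2,$$
because the bracket increases on $[1,3/2]$. This proves (3).

A center $y$ occurring in the second line of (3) is extra, since $\rho_y<\rho_X$. It occurs there for only one face. Indeed, the tree path between $x$ and $x'$ avoids $y$, because $\rho_y<\rho$. With the lid it therefore encloses $y$, so every other face at $y$ is a descendant of $f$. Two different faces cannot both have this property.

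Now sum (3) over the bounded faces. Each chord occurs once as a lid and once as a side of the parent face, while each tree edge has two sides. Hence the left-hand side of the proposition is at most
$$2t_X+\sum_{j\in X\text{ extra}}\big(2t(b_j,\rho_j)+\rho_j(\rho_j-b_j)^+\big)+2H\sum_f\sigma_f^2 .$$
The term for $j$ is at most $\rho_j(\rho_j+b_j)$. If $b_j\le\rho_j$ this follows from $t(b_j,\rho_j)\le\rho_jb_j$, and otherwise from the last bound in Lemma 3.1(b). Q.E.D.

## 5 A strengthened bound using the root edges

Propositions 4.1 and 4.2 allow each end of a root edge an area of $H\rho_X^2+t_X$, which may exceed $\mu=\mu(q)$. However, a triangle resting on a root edge can only have such a large area if its other edges are long. By Lemma 3.3, an adjacent mixed triangle then loses area.

### 5.1 The gain from opening a pair

For $\rho=1-qb$ and $0\le b\le2\rho$, let
$$F(b)=\max_{0\le\alpha\le90^\circ}\ \rho\sin\alpha\,\big(\rho(1+\cos\alpha)+b\big).$$

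**Lemma 5.1** *For these values of $b$ and $\rho$:*

*(a) $F(b)\le\mu$, and equality requires $b=\beta(q)$.*

*(b) $H\rho^2+b\ell/2-D(\ell,\rho)\le F(b)$ for $0\le\ell\le2\rho$.*

*(c) $H\rho^2+t(b,\rho)\le1.029\,\mu$.*

*(d) $\rho(\rho+b)\le0.9213\,\mu$.*

**Proof:** (a) Put $m=1-q-q\cos\alpha>0$. The Cauchy–Schwarz inequality gives $m\ge\sqrt{1-2q}\,\sin\alpha$. The expression being maximized equals
$$\frac{\sin\alpha}{qm}\,m\rho(1-m\rho)\le\frac{\sin\alpha}{4qm}\le\mu .$$
Equality requires $\cos\alpha=q/(1-q)$ and $m\rho=1/2$, which give $b=\beta(q)$.

(b) If $\ell\le\sqrt3\rho$, take $\alpha=60^\circ$. Otherwise take $\alpha$ with $\ell=2\rho\sin\alpha$.

(c) Put $\tau=b/\rho$. The maximum of $0.068\tau-\tau^3/16$ over $\tau\ge0$ is attained at $\tau^2=1.088/3$, and is less than $0.0274$. By Lemma 3.1(b),
$$H+\frac{t(b,\rho)}{\rho^2}\le H+\tau-\frac{\tau^3}{16}\le1.3265+0.932\,\tau\le1.029\cdot\frac{77}{85}\Big(\frac{121}{85}+\tau\Big).$$
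Now take $\sin\alpha=77/85$, $\cos\alpha=36/85$, and apply (a).

(d) Since $q(\rho+b)=1-(1-q)\rho$,
$$\rho(\rho+b)\le\frac1{4q(1-q)}=\mu\,\frac{\sqrt{1-2q}}{1-q}.$$
The last fraction decreases with $q$, and is less than $0.9213$ at $q=0.28<q_0$. Q.E.D.

### 5.2 Counting the exceptions

Call the other two edges of a triangle resting on a side its *legs*. A side of the root edge of $X$ is *good* if it borders the outer face of $G_X$ and one of the following holds:

- no triangle rests on it;
- the triangle resting on it has a leg of length at most $\sqrt3\rho_X$;
- that triangle shares a leg with a mixed triangle.

All other sides of root edges are *bad*. Let $N$ be the total number of extra centers.

**Proposition 5.1** *There are at most $8N/3$ bad sides.*

**Proof:** Consider a bad side of the root edge $xx'$ of $X$ that borders the outer face. Let $xx'y$ rest on it, with $y$ in the cluster $Y\neq X$. Both legs are longer than $\sqrt3\rho_X>1$, so they are not boundary edges. Let $xyw$ and $x'yw'$ be the triangles across them. Neither is mixed, so $w,w'\in X\cup Y$.

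Each of these three triangles has circumradius at most $\rho_X$ and an edge longer than $\sqrt3\rho_X$. It therefore has an angle in $(60^\circ,120^\circ)$, and so

$$\text{all angles of these three triangles are less than }120^\circ.\tag{6}$$

There are two possibilities.

- One of $w,w'$ lies in $X$, say $w$. Then two of the triangles fill a corner of the outer face of $G_X$, between the distinct edges $xx'$ and $xw$. We call it a *narrow* corner. Its angle is less than $240^\circ$.
- Both $w$ and $w'$ lie in $Y$. They are distinct, since by (6) the three triangles cannot surround $y$. The triangles then fill a corner of a face of $G_Y$, between $yw$ and $yw'$. We call it a *wide* corner. Its angle is less than $300^\circ$, because $xx'$ is a shortest edge of $xx'y$.

Distinct bad sides give distinct corners. Charge each bad side that gives a wide corner to $Y$, and every other bad side to its own cluster. Clusters of size two receive no charge. We show that a cluster $X$ of size $n\ge3$ receives at most $8(n-2)/3$.

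Two consecutive corners of a face cannot both be wide. Otherwise, consider the apex of the triangle resting on the side between them. It would be surrounded by that triangle and the two triangles on its own root edge, contrary to (6).

Hence a face with $k$ sides has at most $\lfloor k/2\rfloor\le k-2$ wide corners. By Euler's formula, $G_X$ has at most $2n-4$ wide corners. Adding the two sides of its root edge, $X$ receives at most $2n-2$ charges. This suffices for $n\ge5$.

*For $n=3$ we need at most two charges.* If $G_X$ is a path, each charge corresponds to a corner between distinct edges, and there are only two such corners. If $G_X$ is a triangle, it has no hole by (2). Three charges would then require both a wide and a narrow corner on the outer face. The interior angles at these vertices would exceed $60^\circ$ and $120^\circ$, which is impossible.

*For $n=4$ we must exclude six charges.* These would require four wide corners, so every face would have $k\in\{3,4\}$ sides and $k-2$ wide corners. In particular there would be a bounded face, and every bounded face would be a hole. By (2), the lid of a hole spans a tree path of at least three edges, and only one chord can do so. Thus $G_X$ would be a 4-cycle $v_1v_2v_3v_4$.

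Its outer face would have two wide corners, say at $v_1$ and $v_3$, and a narrow corner, say at $v_2$. The triangles at these corners would be
$$v_1v_2y,\quad v_2v_3y,\quad v_1yy',\quad v_3yy',\quad v_1v_4y',\quad v_3v_4y',$$
where $yy'$ is the root edge of another cluster. Every edge of these triangles that is not on the cycle is shared by two of them. So they would fill the outer face, which is unbounded. This is a contradiction. Q.E.D.

### 5.3 Proof of Theorem 2.2

For a good side $s$ of the root edge of $X$, let $\ell_s$ be the length of a leg that makes it good. Put $\ell_s=0$ if no triangle rests on $s$. The area resting on $s$ is at most $b_X\ell_s/2$. On any other side $s$ of an outer face it is at most $t_s$.

If $D(\ell_s,\rho_X)>0$, the chosen leg is an edge of a mixed triangle $T$. Since $r_T\le\rho_X$, we have $D(\ell_s,\rho_X)\le D(\ell_s,r_T)$. Each edge of a mixed triangle is chosen at most once. By Lemma 3.3,
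$$\sum_{T\text{ mixed}}|T|\le H\sum_{T\text{ mixed}}r_T^2-\sum_{s\text{ good}}D(\ell_s,\rho_X),$$
where $X$ denotes the cluster of $s$.

Add the remaining triangles, and apply Propositions 4.1 and 4.2. The terms for the holes cancel, leaving

$$\begin{aligned}\operatorname{area}(\operatorname{conv}Q)\le{}&\sum_{s\text{ good}}\Big(H\rho_X^2+\tfrac12b_X\ell_s-D(\ell_s,\rho_X)\Big)\\&+\sum_{s\text{ bad}}\big(H\rho_X^2+t_X\big)+\sum_{j\text{ extra}}\rho_j(\rho_j+b_j).\end{aligned}$$

These sums have $|Q|$ terms in total. Lemma 5.1 and Proposition 5.1 give
$$\begin{aligned}\Delta&\ge\sum_{s\text{ good}}\big(\mu-F(b_X)\big)+\big(0.0787-\tfrac83\cdot0.029\big)\mu N\\&\ge\sum_{s\text{ good}}\big(\mu-F(b_X)\big)+0.001\,\mu N\ \ge\ 0 .\end{aligned}$$

Thus $N$ and the number of bad sides are $O(\Delta)$. By compactness and Lemma 5.1(a), $\mu-F(b)$ is bounded away from zero for $|b-\beta(q)|\ge\varepsilon$. So only $O_{q,\varepsilon}(\Delta)$ root edges have such a length. The other root edges are the required pairs. Q.E.D.

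## 6 From the area inequality to the location problem

We now prove Theorem 2.1, writing $\delta=\delta_p$.

### 6.1 The upper bound

Let $q\ge q_0$ and $\varepsilon>0$, and put $R=(1+\varepsilon)\sqrt{|\Omega|/(\mu p)}$. Scale the pattern of Example 2.1 by $R$, using the pattern for $1/3$ if $q>1/3$. Keep the pairs having a point within $R$ of $\Omega$. For large $p$ they contain fewer than $p$ points, counted with multiplicity.

Project these points onto $\Omega$. By convexity, this increases neither their mutual distances nor their distances to points of $\Omega$. Then move each point to a nearest site.

Since $\Omega$ is connected, so is the graph joining sites at distance at most $2\delta$. If the two points of a pair land on the same site, move one of them to a neighbor in this graph. Discard repetitions, and then add neighbors of existing centers until there are exactly $p$. This is possible because $|A_p|/p\to\infty$.

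Every user now has a center within $(1-q\beta)R+\delta$, and every backup distance is at most $\beta R+2\delta$. Hence $z_p^*\le R+3\delta=(1+o(1))R$.

### 6.2 The lower bound and the structure of the solutions

Costs are nondecreasing in $q$, and the upper bound is the same for all $q\ge1/3$. It therefore suffices to prove parts 1 and 2 for $q_0\le q\le1/3$.

Let $Q$ be asymptotically optimal. Discs of radius $z_q(Q)+\delta$ about the centers cover $\Omega$. Together with the upper bound, this gives $z_q(Q)=\Theta(p^{-1/2})$. Rescale so that $z_q(Q)=1$. Then $\delta\to0$ and $|\Omega|=\Theta(p)$. Centers are also users, so $b_j\le1/q<4$.

We first extend the cost bound from the sites to the whole region:

$$|xj|+qb_j\le1+o(1)\quad\text{for all }x\in\Omega\text{ and all closest centers }j\text{ of }x.\tag{7}$$

We have $|xj|\le1+\delta$, which settles the case $b_j\le\sqrt\delta$. Otherwise the Voronoi cell of $j$ contains $x$ and the disc of radius $\sqrt\delta/2$ about $j$. By convexity it contains the disc of radius $3\delta/2$ about the point $x+3\sqrt\delta\,(j-x)\in\Omega$. Hence some user within $O(\sqrt\delta)$ of $x$ has $j$ as her only closest center, and (7) follows.

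Fix, before rescaling, a square $S\subset\Omega$. Its rescaled side $\Lambda$ tends to infinity. Take a grid aligned with $S$, whose spacing $\eta$ divides $\Lambda$ and satisfies $\eta\to0$ and $\eta^2\Lambda\to\infty$. Obtain $S^+$ by moving the edges of $S$ outward by $\eta$. Obtain $S^-$ by moving them inward by a multiple of $\eta$ between 6 and 7.

Let $Q'$ consist of $Q\cap S$ and the grid points of $S^+$ that are not interior to $S^-$. This adds $O(\Lambda/\eta^2)=o(p)$ points. Inequality (7) holds for $Q'$ on all of $S^+$, as the following cases show.

- If $x\notin S^-$, both of its terms are $O(\eta)$.
- If $x\in S^-$ and $j$ is an added point, then $|xj|\le1+\delta$ and the backup distance is at most $\eta$.
- If $x\in S^-$ and $j\in Q$, then $j$ is also a closest center in $Q$, and its backup in $Q$ lies in $S$.

A point outside $S^+$ has at most two closest points in $Q'$, namely the grid points nearest to its projection onto $S^+$. Hence all circumcenters of Delaunay triangles of $Q'$ lie in $S^+$. The boundary edges have length $\eta$. After shrinking by a factor $1+o(1)$, Theorem 2.2 applies and gives

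$$\mu\,|Q\cap S|\ge\operatorname{area}(S)-o(p).\tag{8}$$

For any $\zeta>0$, finitely many disjoint squares in $\Omega$ cover a fraction $1-\zeta$ of its area. Summing (8) over them and letting $\zeta\to0$, we obtain $\mu p\ge(1-o(1))|\Omega|$. With Section 6.1, this proves part 1.

For part 2, we now know that $\mu p=(1+o(1))|\Omega|$. The deficits $\Delta$ of the sets $Q'$ for these squares therefore sum to at most $\zeta\mu p+o(p)$. Fix $\varepsilon>0$. By Theorem 2.2, all but $\zeta\mu p/\gamma+o(p)$ of their points form pairs with distance within $\varepsilon+o(1)$ of $\beta$.

Shrink each square by the factor $1-\zeta$ about its center. By (8), the smaller squares contain at least $(1-\zeta)^3p-o(p)$ centers of $Q$. Within any bounded distance of these centers, $Q$ and $Q'$ coincide for large $p$. Their pairs are thus pairs of mutually closest centers in $Q$. Letting first $\zeta$ and then $\varepsilon$ tend to zero proves part 2.

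### 6.3 The threshold

For $q\ge1/3$, part 3 follows from part 2, since $\beta(q)=0$.

Let $q<1/3$, and return to the original scale. By monotonicity in $q$ and Section 6.1,
$$\limsup_{p\to\infty}p\,(z_p^*)^2\le\frac{|\Omega|}{\mu(\max\{q,q_0\})}<\frac{|\Omega|}H.\tag{9}$$

Suppose that an asymptotically optimal sequence is doubled, so that all but $o(p)$ centers have a backup within $\tau=o(p^{-1/2})$. Among these centers choose a maximal subset with mutual distances greater than $2\tau$. It has at most $p/2$ points, since the discs of radius $\tau$ about them are disjoint and each contains at least two centers.

Adding the exceptional centers, we cover $\Omega$ by at most $p/2+o(p)$ discs of radius $z_q(Q)+\delta+2\tau$. Kershner's theorem [10] states that if $m$ discs of radius $r\to0$ cover $\Omega$, then $2Hmr^2\ge(1-o(1))|\Omega|$. Therefore $\liminf p\,z_q(Q)^2\ge|\Omega|/H$, contrary to (9). This completes the proof of Theorem 2.1. Q.E.D.

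## 7 Conclusions

On dense instances in a planar convex region, and as $p\to\infty$, the pairing observed in [1] becomes complete exactly at $q=1/3$. For $q\ge1/3$ the optimal cost is asymptotically $\sqrt2$ times the *p*-center radius, whatever the value of $q$. For $q_0\le q<1/3$ almost all centers still back each other up in pairs. As $q$ decreases over this range, the distance within a pair grows continuously from zero to about $0.64$ times the optimal cost.

For $0<q<q_0$ we have proved that doubled solutions are not asymptotically optimal, but we have not determined the optimal value. In that range the rectangles of Example 2.1 are no longer covered, so a different pattern is needed. Describing the patterns that lead from there to the hexagonal lattice at $q=0$ remains open, as does the threshold for other norms and dimensions.
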